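\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in,a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Fs}{\mathsf{F}}
\newcommand{\St}{\mathsf{St}_{d,r}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Time--Space Lower Bound for PCA with Adaptive Noisy Access to the Samples, and an SVRG Method That Nearly Attains It}
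\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance reduced methods on the Stiefel manifold solve principal component analysis (PCA) by revisiting individual samples while storing only a few vectors. We prove a lower bound on the number of visits. It holds for every algorithm with $S\ge d$ bits of memory that reads $n$ samples in $\R^d$, of norm $O(\sqrt d)$, in any adaptively chosen order, provided that each read carries a small amount of fresh Gaussian noise. Suppose that $\Lambda=\min\{n/d,\,d^3/(nS)\}$ exceeds a fixed power of $\log d$, that the noise level per coordinate is at least $\Lambda^{-1/25}$, and that the eigengap $\gamma$ satisfies $\Lambda^{-1/70}\le\gamma\sqrt{n/d}\le c$. Then $\Omega(n^{3/4}d^{1/4}\gamma^{-1/2}\log\Lambda)$ reads are needed to obtain constant correlation with the leading eigenvector. For memory $d^{2-\alpha}$ this gives a bound of $n^{1+\Omega(\alpha)}$ reads under polynomially small noise. An SVRG method with $O(d\log d)$ bits attains the bound up to logarithmic factors when the noise is small compared with $\gamma\sqrt{n/(d\log d)}$ and an estimate of the leading eigenvalue is given. The lower bound allows the same estimate. Noiseless reads are not covered by the lower bound.
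\end{abstract}

\section{Introduction}

Given samples $a_1,\dots,a_n\in\R^d$, uncentered PCA is the finite-sum problem
\begin{equation}\label{prob}
\min_{X\in\R^{d\times r}}\ \frac1n\sum_{i=1}^n f_i(X),\quad f_i(X)=-\|X^\T a_i\|^2,\qquad\text{s.t.}\quad X\in\St=\{X:X^\T X=I_r\}.
\end{equation}
We write $M=\frac1n\sum_ia_ia_i^\T$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and unit eigenvectors $v_1,v_2,\dots$.

Problem \eqref{prob} is the main test case for the stochastic variance reduced gradient (SVRG) method \cite{JZ} on manifolds. In particular, Jiang, Ma, So and Zhang \cite{JMSZ} proposed the vector transport-free method S-SVRG. They bounded its number of incremental first-order oracle (IFO) calls, and compared the numbers of epochs needed for PCA under seven retractions and two step size rules. This raises the question of how much can be gained at all by a better retraction, transport, step size or sampling rule.

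IFO lower bounds cannot answer that question. One call at a generic point reveals $\pm a_i$, so $n$ calls reveal the whole problem. S-SVRG needs many epochs because it keeps only $O(dr)$ numbers, and a lower bound therefore has to restrict memory. Lower bounds for data streams do not answer the question either. They fix the order of the data, whereas S-SVRG meets each sample many times and in different company each time. What is needed is a time--space lower bound for random access. We prove one, tight up to logarithmic factors in a range of parameters, for all algorithms that tolerate a small perturbation of each read.

\subsection{Related works}

Variance reduction was brought to PCA by Shamir \cite{Sh15}, and Riemannian versions appear in \cite{XK,ZRS,JMSZ}. Garber et al.\ \cite{Ga} combined SVRG with shift-and-invert preconditioning and acceleration. For dense data with $\|a_i\|^2=O(d)$, $\lambda_1=\Theta(1)$ and gap $\gamma\le\sqrt{d/n}$, their running time corresponds to $\tilde O(n^{3/4}d^{1/4}\gamma^{-1/2})$ sample reads. It has been conjectured that the dependence on the gap can be made additive and linear, which in this normalization means $\tilde O(n+d/\gamma)$ reads; see \cite{Sh15} and \cite[Section 4.1]{ZRS}.

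The closest lower bound is that of Simchowitz, El Alaoui and Recht \cite{SER}, for algorithms that multiply the whole matrix by vectors. We borrow their strategy: plant a spike just above the spectral threshold, and show that knowledge of it grows slowly. Tight IFO bounds for general smooth finite sums \cite{PTJ} do not apply to \eqref{prob}. Memory lower bounds for sparse and tensor PCA \cite{Sh14,DH} use online or communication models in which each sample belongs to one party. That structure is lost when the order of the reads changes. The random-query model \cite{RZ,Di} treats randomly drawn indices, but the algorithm cannot choose them.

For exact adaptive reads the model is the general branching program. When the output fits in memory, the best lower bounds we know for explicit problems exceed the input length only by logarithmic factors; see \cite{BSSV}. We avoid this obstacle by assuming noise, and we do not overcome it for exact reads. Table \ref{tab} compares the models.

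\begin{table}[ht]
\centering\small
\caption{Models in which lower bounds are proved}\label{tab}
\begin{tabular}{lllll}
\toprule
work & problem & access & order & memory\\
\midrule
\cite{SER} & PCA & matrix--vector products & --- & unlimited\\
\cite{PTJ} & general finite sums & IFO & adaptive & unlimited\\
\cite{DH} & tensor PCA & exact samples & fixed & bounded\\
this paper & PCA & noisy samples & adaptive & bounded\\
\bottomrule
\end{tabular}
\end{table}

Several of our tools are taken from other settings. Cutting a computation into segments and recording the states between them goes back to Borodin and Cook \cite{BC}. Fisher information was used under communication constraints in \cite{BHO}, and was combined with logarithmic Sobolev inequalities in \cite{ALPC}. Revealing a random part of the data is inspired by the pinning lemma \cite{Mo}.

\subsection{Our contributions}

(i) Under Assumption \ref{ass}, which collects the restrictions stated in the abstract, every $S$-bit algorithm needs $\Omega(n^{3/4}d^{1/4}\gamma^{-1/2}\log\Lambda)$ noisy reads (Theorem \ref{thm:lower}). The computation between reads is arbitrary. Cyclic passes, reshuffling, sampling with replacement and adaptive importance sampling are all covered.

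(ii) We give a variant of the shift-and-invert method of \cite{Ga} that tolerates small noise and matches this bound up to logarithmic factors, given an estimate of $\lambda_1$ (Theorem \ref{thm:upper}).

(iii) It follows that no algorithm with memory $d^{2-\alpha}$ that tolerates noise of order $d^{-\alpha/50}$ achieves the rate $\tilde O(n+d/\gamma)$ (Corollary \ref{cor}).

The main new step replaces the conditional independence on which communication arguments rest. Given the record of a computation, the samples are dependent in a complicated way, but the noise makes their joint density smooth. We construct vector fields along which the probability of the record hardly changes, and we integrate by parts along them.

\subsection{Organization}

Section \ref{sec:prelim} describes the model and the hard distribution. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} analyzes the matching method. Section \ref{sec:concl} concludes. Two lemmas on random matrices are proved in the appendices.

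\section{Preliminaries}\label{sec:prelim}

The letters $c,C$ denote positive absolute constants, which may change from line to line. For a matrix $Y$, we write $\|Y\|$, $\|Y\|_\Fs$ and $\|Y\|_*$ for the spectral, Frobenius and nuclear norms, and $|Y|=(Y^\T Y)^{1/2}$. The orthogonal projector onto a subspace $V$ is $\Pi_V$. The matrix $G\in\R^{n\times d}$ has rows $a_i^\T$, and $G_B$ consists of the rows with $i\in B$.

\begin{definition}[Algorithm]
An $S$-bit algorithm with $T$ reads and noise level $\eta$ has a state in $\{0,1\}^S$, initially zero. At step $k=1,\dots,T$ it chooses an index $i_k$ as a function of its state and receives
\[
a_{i_k}+\eta z_k,\qquad z_1,z_2,\dots\ \text{i.i.d.}\ N(0,I_d).
\]
It then computes a new state from the old state and this vector. The output $X\in\St$ is a function of the final state. All these functions are arbitrary measurable functions. They may depend on $k$ and on an unlimited random string that is independent of the data and the noise.
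\end{definition}

\begin{definition}[Task]
The class $\Cc(\gamma,\bar\lambda)$ consists of the data sets with
\[
\max_i\|a_i\|^2\le2d,\qquad\lambda_1\le2,\qquad\lambda_1-\lambda_2\ge\gamma,\qquad|\lambda_1-\bar\lambda|\le\gamma/8.
\]
An algorithm solves $\Cc(\gamma,\bar\lambda)$ if, for every data set in the class, $\|X^\T v_1\|^2\ge1/2$ with probability at least $2/3$.
\end{definition}

The algorithm may depend on all the parameters, including $\bar\lambda$ and $\eta$. For $r>1$ the task is weaker than approximating the principal subspace.

\begin{assumption}\label{ass}
For a sufficiently large absolute constant $C_0$, we have $S\ge d\ge C_0$ and
\begin{gather*}
\Lambda:=\min\Big\{\frac nd,\frac{d^3}{nS}\Big\}\ge(\log d)^{C_0},\qquad r\le\frac d\Lambda,\\
\Lambda^{-1/25}\le\eta\le1,\qquad\Lambda^{-1/70}\le\gamma\sqrt{n/d}\le1/C_0.
\end{gather*}
\end{assumption}

The assumption implies $\Lambda\le\sqrt d$ and $n\le d^2$. We have not optimized the exponents.

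\paragraph{The hard distribution.}
Given $\delta\in(0,1/20]$, draw $u$ uniformly from the unit sphere. Then draw $a_1,\dots,a_n$ independently from
\begin{equation}\label{model}
N(0,\Sigma),\qquad\Sigma=I+\beta uu^\T,\qquad\beta=(1+\delta)\sqrt{d/n}.
\end{equation}
The following lemma is proved in Appendix \ref{app:spec}.

\begin{lemma}\label{lem:spec}
There is an absolute constant $c_1\in(0,1]$ with the following property. Let $d$ and $n/d$ be sufficiently large, $n\le d^2$ and $d^{-1/8}\le\delta\le1/20$. Then there is a deterministic $\bar\lambda$ such that, with probability at least $0.9$, the data belong to $\Cc(c_1\delta^2\sqrt{d/n},\bar\lambda)$ and $\ip u{v_1}^2\ge c_1\delta^2$.
\end{lemma}

An \emph{observation} is a random variable $\Tc$ generated from $G$ by a Markov kernel that does not depend on $u$. We measure it by its normalized mutual information
\[
\mu(\Tc)=2I(u;\Tc)/d.
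\]
For $y\in\R^d$ let $y^\perp=y-\ip yu u$, and put
\begin{equation}\label{score}
s=\sum_{i=1}^n\ip{a_i}u\,a_i^\perp,\qquad\text{so that}\qquad\E\|s\|^2=n(1+\beta)(d-1).
\end{equation}

\begin{lemma}\label{lem:info}
Let $\Tc$ be an observation, and let $V$ be a $\Tc$-measurable subspace of dimension at most $k$. Then
\begin{align}
\mu(\Tc)&\le(1+\delta)^2\,\frac d{d-2}\cdot\frac{\E\|\E[s\mid u,\Tc]\|^2}{nd},\label{info1}\\
\E\|\Pi_Vu\|^2&\le(1+\delta)\Big(\mu(\Tc)+\frac k{\delta d}\Big).\label{info2}
\end{align}
\end{lemma}

\begin{proof}
Let $\ell_u(G)$ be the likelihood ratio of \eqref{model} with respect to standard Gaussian data, whose expectation we denote by $\E_0$. The Riemannian gradient of $u\mapsto\log\ell_u(G)$ is $\frac\beta{1+\beta}s$. Hence $h(u)=\E_0[\ell_u(G)\mid\Tc]$ satisfies $\operatorname{grad}\log h=\frac\beta{1+\beta}\E[s\mid u,\Tc]$.

The logarithmic Sobolev inequality for the uniform measure on the sphere \cite{BGL} states that
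\[
\operatorname{Ent}(h)\le\frac1{2(d-2)}\int\frac{\|\operatorname{grad}h\|^2}h.
\]
Since $I(u;\Tc)=\E_0\operatorname{Ent}(h)$, we obtain \eqref{info1}. In particular, $\mu(\Tc)$ is finite.

Next write $u=g/\|g\|$ with $g\sim N(0,I_d)$. For a fixed $V$ we have $\E[\|\Pi_Vg\|^2\mid u]=d\|\Pi_Vu\|^2$. Jensen's inequality then gives $\E\exp(\theta d\|\Pi_Vu\|^2/2)\le(1-\theta)^{-k/2}$ for $0<\theta<1$. For a $\Tc$-measurable $V$, the variational formula for relative entropy yields
\[
\frac{\theta d}2\,\E\|\Pi_Vu\|^2\le I(u;\Tc)+\frac k2\log\frac1{1-\theta}.
\]
Taking $\theta=1/(1+\delta)$ proves \eqref{info2}.
\end{proof}

We also use the standard bound \cite{DS} for a standard Gaussian $k\times l$ matrix $Z$:
\begin{equation}\label{gauss}
\Pb\big(\|Z\|>\sqrt k+\sqrt l+x\big)\le e^{-x^2/2}.
\end{equation}

\section{A lower bound for problem \eqref{prob}}\label{sec:lower}

Assumption \ref{ass} is in force throughout this section. Define $\delta$ by $\gamma=c_1\delta^2\sqrt{d/n}$, draw the data from \eqref{model}, and set
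\[
\omega=\Lambda^{-1/25},\qquad q=\lceil\omega d\rceil,\qquad\sigma=\sqrt{n/\Lambda},\qquad J=\Big\lfloor\frac n{2d}\Big\rfloor,\qquad P=\Big\lfloor\frac{\log(1/\omega)}{100\,\delta}\Big\rfloor.
\]
For large $C_0$ we have
\begin{equation}\label{params}
\omega^{1/5}\le\delta\le\tfrac1{20},\qquad1\le P\le\omega^{-1},\qquad\max\{\beta,d^{-1/2}\}\le\omega\le\eta,\qquad\sigma\ge\sqrt d.
\end{equation}
We fix an algorithm with exactly $PJd$ reads, and we fix its random string.

We write $Y\prec y$ if $(\E|Y|^k)^{1/k}\le C_k(\log d)^Cy$ for every $k\ge1$, where $C_k$ depends only on $k$. By H\"older's inequality, this relation is preserved by sums and products of a bounded number of terms. For example, \eqref{gauss} and a union bound over the subsets of each size give
\begin{equation}\label{subsets}
\max_{B\subseteq\{1,\dots,n\}}\frac{\|G_B\|^2}{|B|+d}\prec1.
\end{equation}

\subsection{The record of a computation}

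Divide the reads into \emph{segments} of $d$ consecutive reads, and group the segments into $P$ \emph{stages} of $J$ segments. A stage thus reads at most $n/2$ samples.

The \emph{record} of a segment consists of its $d$ indices and the state at its end. Let $\Hc_p$ be the list of records in the first $p$ stages. Let $G_t,Z_t\in\R^{d\times d}$ have as rows the samples read in segment $t$, with repetitions, and the corresponding noise vectors. Define
\[
\bar Z_t=\E[Z_t\mid G,\Hc_P].
\]

\begin{lemma}\label{lem:record}
For each value of $\Hc_p$, its probability given $G$ has the form
\begin{equation}\label{kernel}
L(G)=\prod_{t\le pJ}L_t(G_t),
\end{equation}
where each $L_t$ is smooth and bounded with bounded derivatives. Almost surely $\nabla\log L_t(G_t)=\bar Z_t/\eta$, and $\bar Z_t$ is determined by $G_t$ and the records of segments $t-1$ and $t$. Moreover,
\begin{equation}\label{Zbounds}
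\max_t\|\bar Z_t\|\prec\sqrt d,\qquad\sum_t\|\bar Z_t\|_\Fs^2\prec\frac{d^2}{\omega\Lambda},\qquad\sum_t\|\bar Z_t\|_*\prec\frac{d\sigma}\omega.
\end{equation}
\end{lemma}

\begin{proof}
Fix the records. Let $\mathcal A_t\subseteq\R^{d\times d}$ be the set of answer sequences that cause the algorithm, started in the recorded state, to request the recorded indices of segment $t$ and to finish in the recorded state. The event that these records occur is $\bigcap_t\{G_t+\eta Z_t\in\mathcal A_t\}$.

This proves \eqref{kernel} with $L_t(Y)=\Pb(Y+\eta Z_t\in\mathcal A_t)$. It also shows that $\bar Z_t$ is the mean of $Z_t$ conditioned on the $t$th event alone. Differentiating the Gaussian density gives the formula for $\nabla\log L_t$.

The first bound in \eqref{Zbounds} follows from \eqref{gauss} and Jensen's inequality. For the second, a standard Gaussian vector $Z$ and an event $\mathcal A$ satisfy $\|\E[Z\mid\mathcal A]\|^2\le2\log(1/\Pb(\mathcal A))$. Indeed, with $y=\E[Z\mid\mathcal A]$,
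\[
e^{\|y\|^2}\le\E[e^{\ip yZ}\mid\mathcal A]\le e^{\|y\|^2/2}/\Pb(\mathcal A).
\]
The variable $\Hc_P$ takes at most $N=(2^Sn^d)^{PJ}$ values. Given $G$, the values whose probability is less than $e^{-x}/N$ have total probability at most $e^{-x}$. Therefore
\[
\sum_t\|\bar Z_t\|_\Fs^2\prec\log N\prec\frac{nS}{\omega d}\le\frac{d^2}{\omega\Lambda}.
\]
Finally, $\sum_t\|\bar Z_t\|_*\le(PJd\sum_t\|\bar Z_t\|_\Fs^2)^{1/2}$ and $PJd\le n/\omega$.
\end{proof}

\subsection{Directions that the algorithm has not measured}

By \eqref{Zbounds}, the matrices $\bar Z_t$ are large in only a few directions. Those directions depend on the unknown data. We locate them by revealing the samples of a few random segments. The next lemma, proved in Appendix \ref{app:sample}, shows that this suffices.

\begin{lemma}\label{lem:sample}
Let $H_t\in\R^{d\times d}$ be finitely many fixed positive semidefinite matrices with $\|H_t\|\le h$. Let $R$ contain each $t$ independently with probability $\rho$. Let $V$ be spanned by $q$ leading eigenvectors of $\sum_{t\in R}H_t$. Then all $w\perp V$ with $\|w\|\le1$ satisfy
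\[
\sum_tw^\T H_tw\le\frac2\rho\Big(\frac{\sum_t\tr H_t}q+h\xi\Big),
\]
where $\xi\ge0$ does not depend on $w$ and $\Pb(\xi>\log d+x)\le e^{-x}$ for $x\ge0$.
\end{lemma}

Independently of each other and of everything else, draw two sets $R$ and $R'$ of segments, with inclusion probabilities
\[
\rho=\omega^2\qquad\text{and}\qquad\rho'=\omega^{12}.
\]
Let $R_p,R_p'$ be their restrictions to the first $p$ stages. We study the observations
\[
\Tc_p=\big(\Hc_p,\ R_p,\ R_p',\ (G_t)_{t\in R_p\cup R_p'}\big),\qquad\mu_p=\mu(\Tc_p).
\]
Here $\Tc_0$ is trivial and $\mu_0=0$. The extra samples are used only in the analysis; the algorithm does not see them.

Let $V_0=\{0\}$. For $p\ge1$, let $V_p$ be spanned by $q$ leading eigenvectors of
\[
\sum_{t\in R_p}H_t,\qquad H_t=|\bar Z_t|+\frac\sigma d|\bar Z_t|^2.
\]
Ties are always broken by a fixed measurable rule. By Lemma \ref{lem:record}, $V_p$ is $\Tc_p$-measurable.

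Now fix $p\in\{1,\dots,P\}$. All sums over $t$ below are restricted to $t\le pJ$. We make the following definitions.

\begin{enumerate}
\item As a function of $\Hc_p$, choose a set $\Ic_1$ of $\lceil n/2\rceil$ indices that contains every index read in stage $p$. Let $\Ic_0$ be its complement.

\item An index is \emph{regular} if it is read at most $\omega^{-2}$ times in the first $p$ stages and is not read in a segment of $R_p$. Let $B'$ be the set of indices read in segments of $R_p'$. An index is \emph{free} if it is regular and lies outside $B'$.

\item For $j\in\{0,1\}$, let $E_{t,j}$ be the diagonal zero--one matrix that selects the reads in segment $t$ whose index is regular and lies in $\Ic_j$. Let $E_{t,j}'$ select those among them whose index lies in $B'$. Put $Y_{t,j}=G_t^\T E_{t,j}\bar Z_t$.

\item For each $j$, take $q$ leading eigenvectors of $\sum_{t\in R_p'}|Y_{t,j}^\T|$. Let $Q$ be the projector onto the orthogonal complement of these $2q$ vectors.

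\item Put $w_0=(I-\Pi_{V_{p-1}})u$ and $w_1=(I-\Pi_{V_p})u$. Let $w^i=w_j$ if $i$ is free and lies in $\Ic_j$. Let $w^i=0$ if $i$ is not free.
\end{enumerate}

The matrices $Y_{t,j}$ do not depend on $R'$. The projector $Q$ and the vectors $w^i$ are functions of $(u,\Tc_p)$. Since there are at most $n/(2\omega)$ reads,
\begin{equation}\label{nonfree}
\E\,\#\{i:i\text{ is not free}\}\le\frac n{2\omega}(\omega^2+\rho+\rho')\le2\omega n.
\end{equation}

For $k=1,\dots,d$, consider the vector field on the data that moves each sample $a_i$ with velocity $(Qa_i)_k\,w^i$. By Lemma \ref{lem:record}, the derivatives of $\log L$ along these $d$ fields form the vector
\begin{equation}\label{zeta}
\zeta=\sum_{i=1}^n\ip{\nabla_{a_i}\log L}{w^i}\,Qa_i=\frac1\eta\sum_{j=0}^1Q\sum_tG_t^\T(E_{t,j}-E_{t,j}')\bar Z_tw_j.
\end{equation}
The key estimate is that this vector is small.

\begin{lemma}\label{lem:zeta}
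We have $\E\|\zeta\|^2\le\omega^2nd$.
\end{lemma}

\begin{proof}
Fix $j$. Indices in $\Ic_0$ are not read in stage $p$. We may therefore restrict all sums in this proof to the first $p-1+j$ stages, which are the stages used to define $w_j$. There are three steps.

First, we control $w_j$. By \eqref{Zbounds} and $\sigma\ge\sqrt d$,
\[
\max_t\|H_t\|\prec\sigma,\qquad\sum_t\tr H_t\prec d\sigma/\omega.
\]
Apply Lemma \ref{lem:sample} to $R$, conditionally on $(u,G,\Hc_P)$. It gives $\sum_tw_j^\T H_tw_j\prec\sigma\omega^{-4}$, that is,
\begin{equation}\label{right}
\sum_tw_j^\T|\bar Z_t|w_j\prec\sigma\omega^{-4},\qquad\sum_t\|\bar Z_tw_j\|^2\prec d\omega^{-4}.
\end{equation}

Second, we bound the terms with $E_{t,j}$. Let $g=\max_t\|E_{t,j}G_t\|$. A regular index is repeated at most $\omega^{-2}$ times, so \eqref{subsets} gives $g\prec\sqrt d/\omega$. We have $\|Y_{t,j}\|\le g\|\bar Z_t\|$ and $\|Y_{t,j}\|_*\le g\|\bar Z_t\|_*$. Applying Lemma \ref{lem:sample} to $R'$, conditionally on $(u,G,\Hc_P,R)$, we obtain
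\begin{equation}\label{left}
\Big\|Q\sum_t|Y_{t,j}^\T|\,Q\Big\|\prec\frac{\sqrt d}\omega\cdot\frac\sigma{\omega^2\rho'}.
\end{equation}
The singular value decomposition shows that $\ip e{Yw}^2\le(e^\T|Y^\T|e)(w^\T|Y|w)$ for all $Y,e,w$. Moreover, $|Y_{t,j}|\preceq g|\bar Z_t|$, because the square root is operator monotone. Take the supremum over unit vectors $e$ in the range of $Q$. The Cauchy--Schwarz inequality, \eqref{right} and \eqref{left} then give
\[
\Big\|Q\sum_tY_{t,j}w_j\Big\|^2\le\Big\|Q\sum_t|Y_{t,j}^\T|\,Q\Big\|\cdot g\sum_tw_j^\T|\bar Z_t|w_j\prec\frac{d\sigma^2}{\omega^8\rho'}=\omega^5nd.
\]

Third, we bound the terms with $E_{t,j}'$. The size of $R'$ is binomial, so $|B'|\le d|R'|\prec d+\rho'n/\omega$. By \eqref{subsets} and \eqref{right},
\[
\Big\|\sum_tG_t^\T E_{t,j}'\bar Z_tw_j\Big\|^2\le\omega^{-2}\|G_{B'}\|^2\sum_t\|\bar Z_tw_j\|^2\prec(d+\omega^{11}n)\,d\,\omega^{-6}\le2\omega^5nd,
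\]
where the last step uses $d\le\omega^{25}n$.

Since $\eta\ge\omega$, \eqref{zeta} now yields $\|\zeta\|^2\prec\omega^3nd$. The logarithmic factor is absorbed by $\omega^{-1}\ge(\log d)^{C_0/25}$ when $C_0$ is large.
\end{proof}

\subsection{The information gained in one stage}

\begin{lemma}\label{lem:stage}
Let $\psi=\E[s\mid u,\Tc_p]$. Then
\[
\frac{\E\|\psi\|^2}{nd}\le\frac12\Big(\E\|\Pi_{V_{p-1}}u\|^2+\E\|\Pi_{V_p}u\|^2\Big)+C\omega.
\]
\end{lemma}

\begin{proof}
We bound the conditional variance of $s$ from below. Given $(u,\Tc_p)$, the unrevealed samples have a density proportional to
\[
L(G)\prod_i\exp(-a_i^\T\Sigma^{-1}a_i/2).
\]
The vectors $w^i$ and the matrix $Q$ are then fixed, and $w^i=0$ for each revealed sample. Let $\partial_i$ denote differentiation with respect to $a_i$ in the direction $w^i$. For an $\R^d$-valued polynomial $F$ of the data, whose coefficients may depend on $(u,\Tc_p)$, define
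\[
\mathcal DF=\sum_i\ip{Qa_i}{\partial_iF}.
\]
Define also
\[
D=\sum_i\big(\ip{\Sigma^{-1}a_i}{w^i}\,Qa_i-Qw^i\big).
\]
The $k$th vector field has divergence $\sum_i(Qw^i)_k$. Integrate $F_k$ by parts along this field, sum over $k$, and take expectations. There are no boundary terms, by Lemma \ref{lem:record} and Gaussian decay. The result is
\begin{equation}\label{stein}
\E\ip FD=\E\,\mathcal DF+\E\ip F\zeta.
\end{equation}
We apply this identity to $F=s-\psi$ and to $F=D$. Put $A=d\,\E\sum_i\|w^i\|^2\le nd$.

The vector $\psi$ is constant under the conditioning, and $\ip{w^i}u=\|w^i\|^2$. Hence
\[
\mathcal D(s-\psi)=\sum_i\Big(\|w^i\|^2\ip{Qa_i}{a_i^\perp}+\ip{a_i}u\ip{Qa_i}{(w^i)^\perp}\Big),
\]
where $\ip{Qa_i}{a_i^\perp}=\|a_i\|^2-\|(I-Q)a_i\|^2-\ip{Qa_i}u\ip{a_i}u$. We have
\begin{gather*}
\E\big|\|a_i\|^2-d\big|\le C\sqrt d,\qquad\E\,|\ip{a_i}u|\,\|a_i\|\le C\sqrt d,\\
\E\sum_i\|(I-Q)a_i\|^2\le2q\,\E\|G\|^2\le C\omega nd.
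\end{gather*}
It follows that $\E\,\mathcal D(s-\psi)\ge A-C\omega nd$. Since $\E\|s-\psi\|^2\le2nd$, Lemma \ref{lem:zeta} and \eqref{stein} give
\begin{equation}\label{cross}
\E\ip{s-\psi}D\ge A-C\omega nd.
\end{equation}

Next, $\Sigma^{-1}\preceq I$, and $w^i$ takes at most two nonzero values. Thus
\[
\mathcal DD=\sum_i\Big(\ip{\Sigma^{-1}w^i}{w^i}\|Qa_i\|^2+\ip{a_i}{\Sigma^{-1}w^i}\ip{a_i}{Qw^i}\Big)\le\sum_i\|w^i\|^2\|a_i\|^2+2\|G\|^2.
\]
By \eqref{stein} and Lemma \ref{lem:zeta},
\[
\E\|D\|^2\le A+C\omega nd+\omega\sqrt{nd}\,(\E\|D\|^2)^{1/2}.
\]
This implies first that $\E\|D\|^2\le Cnd$, and then that
\begin{equation}\label{Dnorm}
\E\|D\|^2\le A+C\omega nd.
\end{equation}

Combining \eqref{cross} and \eqref{Dnorm}, we get
\[
\E\|s-\psi\|^2\ge2\E\ip{s-\psi}D-\E\|D\|^2\ge A-C\omega nd.
\]
By \eqref{score} and $\beta\le\omega$,
\[
\E\|\psi\|^2=\E\|s\|^2-\E\|s-\psi\|^2\le nd-A+C\omega nd.
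\]
Finally, \eqref{nonfree} and the sizes of $\Ic_0$ and $\Ic_1$ give
\[
\frac A{nd}\ge1-\frac12\Big(\E\|\Pi_{V_{p-1}}u\|^2+\E\|\Pi_{V_p}u\|^2\Big)-3\omega.\qedhere
\]
\end{proof}

\subsection{Read complexity}

\begin{theorem}\label{thm:lower}
Under Assumption \ref{ass}, there is a number $\bar\lambda$ such that every $S$-bit algorithm with noise level $\eta$ that solves $\Cc(\gamma,\bar\lambda)$ makes
\[
T\ \ge\ c\,\frac{n^{3/4}d^{1/4}}{\sqrt\gamma}\,\log\Lambda
\]
reads.
\end{theorem}

\begin{proof}
Take $\bar\lambda$ from Lemma \ref{lem:spec}. Suppose that an algorithm solves the class with at most $PJd$ reads. We add idle reads so that it makes exactly that many.

First fix its random string. Lemmas \ref{lem:info} and \ref{lem:stage}, together with $(1+\delta)^3\le1+4\delta$, give
\[
\mu_p\le\frac{1+4\delta}2(\mu_{p-1}+\mu_p)+\frac{C\omega}\delta.
\]
Since $(1+4\delta)/(1-4\delta)\le e^{9\delta}$, it follows that $\mu_p\le e^{9\delta}\mu_{p-1}+C\omega/\delta$. Therefore
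\[
\mu_P\le C\omega\delta^{-2}e^{9\delta P}\le C\omega^{0.91}\delta^{-2}.
\]
The output is $\Tc_P$-measurable and $r\le\omega d$. By \eqref{info2},
\begin{equation}\label{overlap}
\E\|X^\T u\|^2\le C\omega^{0.91}\delta^{-2}.
\end{equation}
Averaging over the random string preserves this bound.

In the other direction, the conditional density of $u$ given $G$ is a function of $u^\T Mu$. It is invariant under sign changes in the eigenbasis of $M$. Hence $\E[uu^\T\mid G]$ is diagonal in that basis, and
\[
\E[uu^\T\mid G]\succeq\E[\ip u{v_1}^2\mid G]\,v_1v_1^\T.
\]
The output $X$ is independent of $u$ given $G$. By Lemma \ref{lem:spec},
\[
\E\|X^\T u\|^2\ge\E\big[\|X^\T v_1\|^2\ip u{v_1}^2\big]\ge\Big(0.9-\frac13\Big)\frac{c_1\delta^2}2.
\]
With \eqref{overlap} and \eqref{params}, this gives $\omega^{0.8}\le\delta^4\le C\omega^{0.91}$, which is false for large $C_0$.

Thus $T>PJd\ge cn\delta^{-1}\log\Lambda$. Substituting the value of $\delta$ completes the proof.
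\end{proof}

\begin{remark}
One IFO call for \eqref{prob} can be carried out with one read. Hence Theorem \ref{thm:lower} covers S-SVRG, S-SVRG-BB \cite{JMSZ} and their counterparts with vector transport, when they are run on noisy reads with $O(\log d)$-bit numbers. In that case $S=O(dr\log d)$. The retraction, the step sizes and the mini-batch rule are arbitrary.
\end{remark}

\section{A matching SVRG method}\label{sec:upper}

We now show that the noise does not by itself cause the lower bound. The method below follows the shift-and-invert approach of \cite{Ga}, with Chebyshev acceleration. We analyze it in the spectral norm in order to accommodate the noise.

Let $\nu I$ be the covariance of $z\sim N(0,I_d)$ conditioned on $\|z\|^2\le2d$, so that $0\le1-\nu\le Ce^{-cd}$. For a large absolute constant $C_1$, set
\begin{gather*}
\ell=\log d,\qquad h=C_1\sqrt{d\ell/n},\qquad\tau=\frac6{hn},\qquad K=\big\lceil4\sqrt{h/\gamma}\big\rceil,\qquad m=\lceil C_1\ell\rceil,\\
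\kappa=\bar\lambda+\nu\eta^2+h,\qquad M'=M+\nu\eta^2I,\qquad H=\kappa I-M'.
\end{gather*}
Algorithm \ref{alg} approximates $H^{-1}v$.

\begin{algorithm}[ht]
\caption{$\mathrm{Solve}(v)$: SVRG with noisy reads}\label{alg}
\begin{algorithmic}[1]
\STATE Set $y=0$.
\FOR{$m$ epochs}
\STATE Read each sample once, obtaining $\tilde a_1,\dots,\tilde a_n$, and accumulate $b=v-\kappa y+\frac1n\sum_i\tilde a_i\tilde a_i^\T y$.
\STATE Set $x=0$.
\FOR{$n$ steps}
\STATE Read a uniformly random sample, obtaining $\tilde a$, and set $x\leftarrow x-\tau(\kappa x-\tilde a\tilde a^\T x-b)$.
\ENDFOR
\STATE Set $y\leftarrow y+x$.
\ENDFOR
\RETURN $y$.
\end{algorithmic}
\end{algorithm}

Let $h'=h+7\gamma/8$. The routine $\mathrm{Filter}(y_0)$ returns $y_K$, where
\[
y_1=h'\,\mathrm{Solve}(y_0),\qquad y_{k+1}=2h'\,\mathrm{Solve}(y_k)-y_{k-1}.
\]
The full method applies $\mathrm{Filter}$ $m$ times to a uniformly random unit vector. It normalizes the result and completes it arbitrarily to a point of $\St$.

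\begin{theorem}\label{thm:upper}
Suppose that $d\ge C$, $Cd\log d\le n\le d^2$, $1/d\le\gamma\le\sqrt{d/n}$ and
\[
0\le\eta\le c\gamma\sqrt{n/(d\log d)}.
\]
For every $\bar\lambda$, the method solves $\Cc(\gamma,\bar\lambda)$ with $O(d\log d)$ bits and $O(n^{3/4}d^{1/4}\gamma^{-1/2}\log^{9/4}d)$ reads.
\end{theorem}

\begin{proof}
The number of reads is $2nm^2K$, as claimed. The hypotheses give $8\gamma\le h\le1/2$, $(h/2)I\preceq H\preceq4I$ and $\tau\le1/4$. We may condition all noise vectors in Line 6 on $\|z\|^2\le2d$, since this changes the law of the run by $o(1)$ in total variation. There are four steps.

\emph{Step 1: the inner loop.} Let $\Delta_k=\tilde a\tilde a^\T-M'$ at inner step $k$. These matrices are independent and centered, with $\|\Delta_k\|\le Cd$ and $\|\E\Delta_k^2\|\le Cd$. For deterministic matrices $W_k$ with $\|W_k\|\le1$, consider
\begin{equation}\label{rec}
E_0=0,\qquad E_{k+1}=(I-\tau H)E_k+\tau\Delta_k(W_k+E_k).
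\end{equation}
Then $E_k=\tau\sum_{l<k}(I-\tau H)^{k-1-l}\Delta_l(W_l+E_l)$.

Fix $k$, and stop this sum at the first $l$ with $\|E_l\|>1/4$. The result is a matrix martingale with increments of norm at most $b_0=C\tau d$, and with both predictable quadratic variations of norm at most $v_0=C\tau^2nd$. The matrix Freedman inequality \cite{Tr11} bounds the probability that its norm exceeds $x$ by $2d\exp(-x^2/(2v_0+2b_0x/3))$. Take $x=1/4$ and a union bound over $k$. For large $C_1$ we obtain $\max_{k\le n}\|E_k\|\le1/4$ with probability at least $1-d^{-20}$.

After $k$ inner steps we have $x=N_kb$ for a matrix $N_k$. Moreover, $N_kH=W_k+E_k$ with $W_k=I-(I-\tau H)^k$. Hence
\[
\|I-N_nH\|\le e^{-3}+\tfrac14\le\tfrac13,\qquad\|N_n\|\le3/h.
\]

\emph{Step 2: the solver.} In Line 3, let $\hat M=\frac1n\sum_i\tilde a_i\tilde a_i^\T$ and let $Z$ be the noise matrix. Then
\[
\hat M-M'=\frac\eta n(G^\T Z+Z^\T G)+\eta^2\Big(\frac{Z^\T Z}n-\nu I\Big).
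\]
The matrix $G$ has rank at most $d$ and norm at most $\sqrt{2n}$. The Gaussian singular value bounds \cite{DS} therefore give $\|\hat M-M'\|\le C\eta\sqrt{d/n}$ with probability $1-Ce^{-cd}$.

One epoch maps the error $e=y-H^{-1}v$ to $(I-N_nH)e+N_n(\hat M-M')y$. This vector has norm at most $\|e\|/2+C\eta\|H^{-1}v\|$. Put $B=h'H^{-1}$. With probability $1-o(1)$, every call of $h'\,\mathrm{Solve}$ is thus a linear map within
\[
\varepsilon=C(\eta+d^{-3})
\]
of $B$ in the spectral norm. These maps are independent of the starting vector.

\emph{Step 3: the filter.} The eigenvalue $b_1$ of $B$ at $v_1$ lies in $[1+\gamma/(2h),1+2\gamma/h]$, and the other eigenvalues lie in $[0,1]$. Let $T_k,U_k$ be the Chebyshev polynomials of the first and second kinds. Then $t:=T_K(b_1)\in[9,\cosh10]$, and $\|U_k(B)\|\le(k+1)t$ for $k\le K$.

An error made at step $l$ of the three-term recurrence is multiplied by $U_{k-1-l}(B)$ when it reaches step $k$. By induction on $k$, each call of $\mathrm{Filter}$ is a linear map within $CK^2\varepsilon\le1/10$ of $T_K(B)$. The last inequality is where the bound on $\eta$ is used.

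Let $\Phi$ be the product of the $m$ filters. Each filter preserves the cone
\[
\big\{y:\|y-\ip y{v_1}v_1\|\le\ip y{v_1}/10\big\}
\]
and multiplies $\ip y{v_1}$ by at least $t-0.2$ on it. Hence $\Phi v_1$ lies in the cone and has norm at least $(t-0.2)^m$.

The product of the two largest singular values is submultiplicative, so $\sigma_1(\Phi)\sigma_2(\Phi)\le(1.1(t+0.1))^m$. Consequently
\[
\sigma_2(\Phi)\le7^{-m}\|\Phi v_1\|\le7^{-m}\sigma_1(\Phi).
\]
With probability $0.9$, the starting vector has a component of size at least $c/\sqrt d$ along the leading right singular vector of $\Phi$. In that case, the lines spanned by its image and by $\Phi v_1$ both make an angle $o(1)$ with the leading left singular vector. The output therefore satisfies $\|X^\T v_1\|^2\ge0.9$.

\emph{Step 4: memory.} The method stores a bounded number of vectors. Apply \eqref{rec} with $W_k=(I-\tau H)^{k-l}$ for $k\ge l$ and $W_k=0$ otherwise. With probability $1-o(1)$, every product of consecutive inner iteration matrices then has norm at most $5/4$.

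A perturbation is amplified by a factor $d^{O(1)}$ within a solve, by $O(K)$ within a filter, and by $C^m=d^{O(1)}$ across the filters. All stored vectors have norm $d^{O(1)}$, and the final vector has norm at least one. Rounding the stored coordinates to $O(\log d)$ bits therefore changes the output by $o(1)$.
\end{proof}

\begin{corollary}\label{cor}
Fix $\alpha\in(0,1)$ and let $d$ be sufficiently large. Set
\[
S=\lfloor d^{2-\alpha}\rfloor,\qquad n=\lfloor d^{1+\alpha/2}\rfloor,\qquad r=1,\qquad\eta=(n/d)^{-1/25},
\]
and let $(n/d)^{-1/70}\le\gamma\sqrt{n/d}\le1/C_0$. In the worst case over $\bar\lambda$, the number of noisy reads needed to solve $\Cc(\gamma,\bar\lambda)$ with $S$ bits is
\[
\tilde\Theta\big(n^{3/4}d^{1/4}\gamma^{-1/2}\big).
\]
For the smallest admissible $\gamma$, this number is at least $cn\,d^{\alpha/280}$, whereas $n+d/\gamma\le2n$.
\end{corollary}

\begin{proof}
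Here $\Lambda=n/d$, and the hypotheses of Theorems \ref{thm:lower} and \ref{thm:upper} both hold for large $d$. If $\gamma\sqrt{n/d}=\Lambda^{-1/70}$, then $n^{3/4}d^{1/4}\gamma^{-1/2}=n\Lambda^{1/140}$ and $d/\gamma=n\Lambda^{1/70-1/2}$.
\end{proof}

\begin{remark}
The memory exponent two cannot be increased. With $O(d^2\log d)$ bits one can store $\hat M$ after $n$ reads. For the values of $n$, $\eta$ and $\gamma$ in Corollary \ref{cor}, we have $\|\hat M-M'\|=o(\gamma)$, so the leading eigenvector of $\hat M$ solves the task.
\end{remark}

\section{Conclusions}\label{sec:concl}

We proved a time--space lower bound for PCA that allows the algorithm to revisit individual samples in any adaptive order. In the range of Corollary \ref{cor}, an accelerated SVRG method with nearly linear memory is optimal up to logarithmic factors among all algorithms with $d^{2-\alpha}$ bits that tolerate the same small noise. In that range, no retraction, transport, step size or sampling rule can improve on it by a polynomial factor.

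Two restrictions remain. The proof needs $n$ to lie between $d$ and $d^3/S$, with a margin at both ends. It also needs fresh noise, because \eqref{zeta} contains the factor $1/\eta$. We do not know whether the same bound holds for exact reads.

\appendix

\section{Proof of Lemma \ref{lem:spec}}\label{app:spec}

By rotation invariance we may take $u=e_1$. Write $G=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Let $\sigma_1\ge\sigma_2$ be the two largest singular values of $G$, and put $\vartheta=1+\delta$ and $\varrho=1/\vartheta$.

Apply Householder reflections alternately from the left and the right, as in \cite{DE}. This shows that $G$ has the same singular values as an upper bidiagonal $d\times d$ matrix $B$ with independent entries
\[
B_{11}\sim\sqrt{1+\beta}\,\chi_n,\qquad B_{ii}\sim\chi_{n-i+1}\ \ (i\ge2),\qquad B_{i,i+1}\sim\chi_{d-i}.
\]
Extend $B$ by zeros to an infinite matrix. Let $B^\circ$ be the infinite bidiagonal matrix with first diagonal entry $\sqrt{(1+\beta)n}$, other diagonal entries $\sqrt n$, and superdiagonal entries $\sqrt d$. For the unit vector $y=\sqrt{1-\varrho^2}\,(1,\varrho,\varrho^2,\dots)$,
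\[
\|(B^\circ)^\T y\|^2=(1-\varrho^2)(1+\beta)n+(\sqrt d+\varrho\sqrt n)^2=(\sqrt n+\sqrt d)^2+\frac{\delta^2}\vartheta\sqrt{nd}.
\]

Since $\E(\chi_k-\sqrt k)^2\le2$, each entry in row $i\le d$ of $B-B^\circ$ has second moment at most $C(1+i^2/d)$. Therefore
\[
\E\|(B-B^\circ)^\T y\|^2\le C\Big(1+\frac1{\delta^2d}+n\varrho^{2d}\Big)\le C.
\]
We also have $\sigma_2\le\|G(I-uu^\T)\|\le\|Z\|$. By Markov's inequality and \eqref{gauss}, with probability at least $0.95$,
\[
\sigma_1\ge\sqrt n+\sqrt d+c\delta^2\sqrt d-C,\qquad\sigma_2\le\|Z\|\le\sqrt n+\sqrt d+C.
\]
As $\delta^2\sqrt d\ge d^{1/4}$, this event implies $\sigma_1^2-\|Z\|^2\ge c\delta^2\sqrt{nd}$. In particular, $\lambda_1-\lambda_2\ge c\delta^2\sqrt{d/n}$. Moreover,
\[
\sigma_1^2=\|Z\Sigma^{1/2}v_1\|^2\le\|Z\|^2\big(1+\beta\ip u{v_1}^2\big),
\]
so $\ip u{v_1}^2\ge c\delta^2$. The same inequality gives $\lambda_1\le2$ when $n/d$ is large.

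Finally, $\sigma_1$ is a $2$-Lipschitz function of $Z$. Put $\bar\lambda=(\E\sigma_1)^2/n$. By Gaussian concentration, with probability at least $0.99$,
\[
|\lambda_1-\bar\lambda|\le C/\sqrt n=o(\delta^2\sqrt{d/n}).
\]
The bound $\max_i\|a_i\|^2\le2d$ fails with probability at most $ne^{-cd}$. Choosing $c_1$ small enough completes the proof. \qed

\section{Proof of Lemma \ref{lem:sample}}\label{app:sample}

We may assume $h>0$. Let $\chi_t$ be the indicator of $t\in R$, and put $H=\sum_tH_t$ and $\hat H=\sum_t\chi_tH_t$. Since $1-e^{-x}\ge x/2$ on $[0,1]$, the independent matrices $X_t=(\rho/2-\chi_t)H_t/h$ satisfy $\log\E e^{X_t}\preceq0$.

For independent symmetric matrices, $\E\tr\exp(\sum_tX_t)\le\tr\exp(\sum_t\log\E e^{X_t})$ \cite[Lemma 3.4]{Tr12}. The right-hand side is at most $d$. By Markov's inequality,
\[
\xi=\max\{0,\lambda_{\max}(\rho H/2-\hat H)/h\}
\]
has the stated tail. For $w\perp V$ with $\|w\|\le1$,
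\[
\frac\rho2\,w^\T Hw\le w^\T\hat Hw+h\xi\le\frac{\tr\hat H}q+h\xi\le\frac{\tr H}q+h\xi.
\]
This proves the lemma. \qed

\end{document}
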